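\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title{Approximating the total weight of on-time jobs on two machines: a tight bound for mutually conflicting long jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating the total weight of on-time jobs on two machines}
\institute{}
\maketitle

\begin{abstract}
Weighted jobs with a common deadline are to be scheduled on two identical machines, and a conflict graph specifies which pairs of jobs must not overlap in time.
For unit execution time jobs, the total weight of on-time jobs is known to be maximisable in polynomial time.
This paper determines what is lost when longer jobs are added that conflict with one another.
Let $\alpha$ be the positive root of $2\alpha+e^{-\alpha}=2$.
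Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has a performance guarantee below $1/\alpha=1.302\ldots$, even with two distinct processing times.
The same holds for randomised algorithms unless $\mathrm{NP}=\mathrm{RP}$.
The bound is tight: a randomised algorithm achieves $1/\alpha+\varepsilon$ in expectation whenever the jobs longer than one unit are pairwise in conflict.
For arbitrary processing times and arbitrary conflicts on two machines, a second randomised algorithm achieves $(1+\sqrt3)/2+\varepsilon=1.366\ldots+\varepsilon$ in expectation.
\end{abstract}

\section{Introduction}

This paper studies the following problem. A set $N$ of $n$ jobs is to be processed without preemptions on two identical machines, starting at time 0. Job $j$ has a positive integer processing time $p_j$ and a positive rational weight $w_j$. Two jobs that are adjacent in the conflict graph $G(N,E)$ must not overlap in time, and any other two jobs are said to agree. Given an integer deadline $D$, the goal is to maximise
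\begin{equation}\label{obj}
 F(\sigma)=\sum_{\{j:\;C_j(\sigma)\le D\}} w_j ,
\end{equation}
where $C_j(\sigma)$ is the completion time of job $j$ in schedule $\sigma$. The tardy jobs can be processed one by one after the deadline, so they will be omitted from all schedules. Rounding all starting times down preserves feasibility, so these times can be assumed integer whenever convenient.

Let $\sigma^*$ be an optimal schedule and let $F^*=F(\sigma^*)$. An algorithm $A$ has performance guarantee $\rho$ if its schedule $\sigma^A$ satisfies $F^*\le\rho\,F(\sigma^A)$ on every instance. For a randomised algorithm, the schedule must always be feasible and the requirement is $F^*\le\rho\,\E F(\sigma^A)$.

A job with $p_j=1$ is a unit execution time (UET) job, and all other jobs will be called \emph{long}. Zinder, Berli\'nska and Peter \cite{zbp} solved the two-machine problem with UET jobs in polynomial time. For other processing times they gave integer linear programs and heuristics. The question addressed here is how much of their two-machine result survives in the presence of long jobs.

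An instance will be called \emph{exclusive} if its long jobs are pairwise in conflict. The lengths of the long jobs and all conflicts involving UET jobs are arbitrary. In the maintenance application described in \cite{zbp}, such an instance arises if every lengthy intervention needs the same specialist. Exclusive instances include all UET instances, and their minimum makespan can still be found by matching techniques (Section~\ref{sec:match}). The objective (\ref{obj}) behaves differently. Let $\alpha=0.76803\ldots$ be the positive root of
\[
 2\alpha+e^{-\alpha}=2 .
\]
The paper proves three results.
\begin{itemize}
\item On exclusive instances, no guarantee below $1/\alpha=1.302\ldots$ is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$, or in randomised polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{th:hard}).
\item On exclusive instances, a randomised polynomial-time algorithm has guarantee $1/\alpha+\varepsilon$ for any fixed $\varepsilon>0$ (Theorem~\ref{th:excl}).
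\item On all two-machine instances, a randomised polynomial-time algorithm has guarantee $(1+\sqrt3)/2+\varepsilon$ for any fixed $\varepsilon>0$ (Theorem~\ref{th:gen}).
\end{itemize}
Thus the lower bound is exact for exclusive instances. For the unrestricted two-machine problem, a gap of less than five per cent remains.

\section{Related work}

Most complexity results for two machines and a conflict graph concern the makespan. The UET case reduces to maximum matching \cite{baker}. Even et al.\ \cite{even} gave a polynomial-time algorithm for $p_j\in\{1,2\}$ and a $4/3$-approximation for $p_j\in\{1,2,3\}$, and proved APX-hardness for $p_j\in\{1,2,3,4\}$. Strong NP-hardness was established for $p_j\in\{1,2,3\}$ in \cite{bb} and for two distinct processing times in \cite{bbo}. A similar result for the total completion time appears in \cite{tab}.

These results imply that maximising (\ref{obj}) is strongly NP-hard. With $w_j=p_j$, the APX-hardness in \cite{even} also excludes an approximation scheme, unless $\mathrm P=\mathrm{NP}$. In the other direction, solving a knapsack problem for one machine and leaving the other idle gives the guarantee $2+\varepsilon$. The publications on (\ref{obj}) with general processing times, such as \cite{ha,zbp}, develop exact and heuristic methods, and no sharper approximation bounds seem to have been published.

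Several known techniques are used below. The lower bound rests on Feige's theorem on maximum coverage \cite{feige}. Balancing the coverage against the number of selected sets follows the lower bound of Guha and Khuller for facility location \cite{guha}. Letting each container draw its contents independently from a fractional solution is the rounding of Fleischer et al.\ \cite{fgms}. The matching subroutine extends the way in which constrained matchings \cite{plesnik} are used in \cite{zbp}. Section~\ref{sec:gen} uses the shifting technique \cite{hm} and the rounding of Kleinberg and Tardos \cite{kt}, in its formulation with exponential clocks \cite{bns}. Guessing the heaviest jobs is a standard device for knapsack problems.

\section{Scheduling UET jobs and mutually conflicting long jobs}

Throughout this section,
\[
 u=e^{-\alpha}=2-2\alpha=0.46392\ldots,\qquad \beta=1-u=2\alpha-1=0.53607\ldots
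\]

\subsection{Lower bound}

Feige's theorem \cite{feige} is needed in the following form, stated in \cite[Section 2]{kpv}. For every $\eta>0$ there is an integer $q$ such that, given an integer $k$, a set $X$ of $kq$ elements and a family of $q$-element subsets of $X$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(Y)] some $k$ sets of the family partition $X$;
\item[(N)] for every $s\le k$, any $s$ sets of the family cover at most $(1-(1-1/k)^s+\eta)|X|$ elements.
\end{itemize}

\begin{theorem}\label{th:hard}
For every $\varepsilon>0$ there is an integer $q$ with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has performance guarantee $1/\alpha-\varepsilon$ on exclusive instances with $p_j\in\{1,q\}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm has this guarantee.
\end{theorem}
\begin{proof}
Assume that $\varepsilon<1$, and choose $0<\eta<u$ so small that
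\begin{equation}\label{eta}
 \frac{2\alpha}{1/\alpha-\varepsilon}\ge 2\alpha^2+4\eta .
\end{equation}
Consider an instance of the above covering problem. Instances with bounded $k$ are solvable by enumeration, so it can be assumed that $(1-1/k)^s\ge e^{-s/k}-\eta$ for all $s\le k$.

Fix a rational $b\in[\beta,\beta+\eta]$. Each element of $X$ becomes a UET job of weight 1, and each set becomes a job with processing time $q$ and weight $bq$. A set agrees with each of its elements, and all other pairs of jobs are in conflict. Let $D=kq$.

In case (Y), the $k$ sets of the partition can be processed on one machine and their elements on the other. Hence $F^*\ge(1+\beta)D=2\alpha D$.

In case (N), consider a schedule $\sigma$ with $xk$ on-time sets. These jobs do not overlap, so $0\le x\le1$ and they occupy $xD$ time units. An element that overlaps one of them belongs to it, so there are at most $(1-e^{-x}+2\eta)D$ such elements. The elements conflict with one another, so at most $(1-x)D$ further elements are on time. Therefore
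\[
 \frac{F(\sigma)}{D}\le bx+(1-e^{-x}+2\eta)+(1-x)\le 2-ux-e^{-x}+3\eta .
\]
The right-hand side is largest when $e^{-x}=u$, that is, at $x=\alpha$. Since $2-u(1+\alpha)=2\alpha^2$, it follows that $F^*\le(2\alpha^2+3\eta)D$.

By (\ref{eta}), an algorithm with guarantee $1/\alpha-\varepsilon$ returns a value of at least $(2\alpha^2+4\eta)D$ in case (Y), and so distinguishes the two cases. For a randomised algorithm this bound holds in expectation. Since $F\le2D$, its value then exceeds $(2\alpha^2+3\eta)D$ with probability at least $\eta/2$ in case (Y), and never in case (N).
\qed
\end{proof}

No three jobs in this construction agree pairwise. The theorem therefore also holds for any larger number of machines.

\subsection{Fixing the heaviest jobs}\label{sec:frame}

This subsection applies to all instances, exclusive or not, and is used by both algorithms. Let $\varepsilon=1/K$, where $K\ge4$ is a fixed integer. For a set of jobs $J$, write $w(J)$ for its total weight.

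A \emph{frame} consists of a positive integer $\nu$, a feasible schedule of a set $H\subseteq N$ in $[0,D]$, and $r+1\le\nu$ non-overlapping subintervals of $[0,D]$ called \emph{windows}. The windows are numbered $0,\dots,r$ and have integer lengths $\ell_0,\dots,\ell_r$, where $\ell_0$ may be zero. No job of $H$ is processed in window 0. In each window $i\ge1$, one job of $H$, its \emph{owner}, is processed throughout, and no other job of $H$ is processed. It is also required that
\begin{equation}\label{scale}
 \ell_0\le \frac{2\nu}{\varepsilon}\,\ell_i\qquad\text{for all } i .
\end{equation}
Put $\delta=(\varepsilon/\nu)^4$. Let $N_i$ be the set of jobs $j\notin H$ that have $p_j\le\delta\ell_i$ and, if $i\ge1$, agree with the owner of window $i$.

A \emph{filling} of the frame is a collection of disjoint sets $J_i\subseteq N_i$ such that $J_0$ has a feasible two-machine schedule of length at most $\ell_0$, and the total processing time of $J_i$ is at most $\ell_i$ for $i\ge1$. Its weight is $\sum_i w(J_i)$. A frame and a filling together give a feasible schedule.

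\begin{lemma}\label{lem:frame}
A list of frames can be constructed in polynomial time such that one of them has a filling of weight at least $(1-3\varepsilon)F^*-w(H)$.
\end{lemma}
\begin{proof}
Rank the on-time jobs of $\sigma^*$ by nonincreasing weight. Let $h_0=0$ and $h_{s+1}=h_s+6K^4(2h_s+1)^5$. For some $s<K$, the jobs with ranks in $(h_s,h_{s+1}]$ have total weight at most $\varepsilon F^*$. Let $H$ consist of the jobs of rank at most $h_s$, and let $\nu=2h_s+1$. Then any $6K^4\nu^5=6\nu/\delta$ on-time jobs outside $H$ have total weight at most $\varepsilon F^*$. Modify $\sigma^*$ in four steps.

\begin{enumerate}
\item The starting and completion times of the jobs in $H$ cut $[0,D]$ into intervals. Delete the at most $2\nu$ jobs outside $H$ that cross these points. Move all intervals containing no job of $H$, with their contents, to the end of the schedule, where they form window 0. The intervals containing exactly one job of $H$ form the other windows. There are at most $\nu$ windows. Denote their lengths by $\Lambda_i$.

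\item Cut each window into $K$ equal parts, and delete the at most $2K\nu$ jobs outside $H$ that cross the cuts. In each window, take the two parts in which the jobs outside $H$ have the least weight, and delete these jobs. Emptying these parts loses at most $2\varepsilon F^*$ in total. The remaining contents of window $i$ fit in $(1-2\varepsilon)\Lambda_i$ time units.

\item Discard every window $i\ge1$ with $\Lambda_i<\varepsilon\Lambda_0/\nu$, and append its jobs outside $H$ one after another to the contents of window 0. The contents of each remaining window $i$ now fit in $(1-\varepsilon)\Lambda_i$ time units.

\item Shorten window $i$ to the largest length $\ell_i\le\Lambda_i$ that is zero or of the form $\lceil(1+\varepsilon)^a\rceil$ with integer $a\ge0$. Then $\ell_i\ge(1-\varepsilon)\Lambda_i$, so the contents still fit and (\ref{scale}) holds. Delete from window $i$ the at most $2/\delta$ jobs outside $H$ with $p_j>\delta\ell_i$.
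\end{enumerate}

Apart from the emptied parts, at most $2\nu+2K\nu+2\nu/\delta\le6\nu/\delta$ jobs were deleted. The result is thus a frame with a filling of the required weight.

The fillings of a frame depend only on $\nu$, $H$, the owners and the window lengths. Both $\nu$ and $|H|$ are bounded by a constant, and each length has $O(1+\log D)$ possible values. So these data can be enumerated in polynomial time, together with the order, including ties, of the endpoints of the jobs in $H$ and of the windows. For each choice, finding integer endpoints amounts to solving a system of difference constraints. One solution is added to the list if it exists and defines a frame.
\qed
\end{proof}

Both algorithms process every frame in the list and return the best schedule found. A window with $\ell_i<1/\delta$ has $N_i=\emptyset$. From now on such windows are ignored, along with all quantities indexed by them.

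The rounding procedures below respect the window lengths only in expectation. The next lemma bounds the cost of repairing this.

\begin{lemma}\label{lem:over}
Let $W,T_0,\dots,T_r$ be random variables such that $\E T_i\le\ell_i$ and $\Var T_i\le(6\varepsilon\ell_i/\nu)^2$ for all $i$. Let $\kappa=\max\{1,T_0/\ell_0,\dots,T_r/\ell_r\}$. If the weight $V$ of a random filling always satisfies $V\ge(1-\varepsilon)W/\kappa$, then
\[
 \E V\ge(1-\varepsilon)\,\E W-6\varepsilon F^* .
\]
\end{lemma}
\begin{proof}
Since $\kappa-1\le\sum_i|T_i-\E T_i|/\ell_i$, the variance bounds give $\E(\kappa-1)\le6\varepsilon$. Since $V\le F^*$, it holds that $(1-\varepsilon)W\le\kappa V\le V+(\kappa-1)F^*$. Taking expectations completes the proof.
\qed
\end{proof}

Variances will be estimated by the Efron--Stein inequality \cite[Theorem 3.1]{blm}: if $T$ is a function of independent random variables, and $T^{(a)}$ is any function of all these variables except the $a$th, then
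\begin{equation}\label{es}
 \Var T\le\sum_a\E\big(T-T^{(a)}\big)^2 .
\end{equation}
Irrational numbers enter the algorithms only through probabilities. These can be simulated with exponentially small error, which is absorbed in $\varepsilon$.

\subsection{Polynomial-time subroutine for the UET jobs}\label{sec:match}

Let $R$ be a set of UET jobs outside $H$. The graph $\Gamma(R)$ has two nodes $j$ and $j'$ for each $j\in R$, and one node for each window $i\ge1$. Its edges are the pairs of agreeing jobs in $R$, the pairs $\{j,j'\}$, and the pairs $\{j,i\}$ with $j\in N_i$. Edges of the first two kinds are called \emph{paid}, because each represents one unit of time in window 0. The weight of an edge is the total weight of its ends that belong to $R$.

Window node $i$ has capacity $b_i=\ell_i$, and every other node has capacity 1. A $b$-matching is a set of edges in which the degree of each node is at most its capacity. By Edmonds' theorem \cite[Chapter 31]{schrijver}, the convex hull $\mathcal P$ of the $b$-matchings consists of the nonnegative vectors that satisfy the capacity constraints and the odd set constraints. The latter state that, for every set $S$ of nodes with odd total capacity $b(S)$, the values of the edges inside $S$ sum to at most $(b(S)-1)/2$.

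\begin{lemma}\label{lem:match}
For any integer $t\ge0$, a maximum weight $b$-matching with at most $t$ paid edges can be found in polynomial time. Its weight is at least that of any point of $\mathcal P$ whose values on the paid edges sum to at most $t$.
\end{lemma}
\begin{proof}
Denote the maximum weight by $\Phi(t)$. This function is nondecreasing, and it is constant for $t\ge n$. Replace each window node $i$ by $\min\{\ell_i,n\}$ copies, and let $c$ be the total number of copies. Attach a pendant edge of weight 0 to each copy, and add $n$ isolated edges of weight 0.

No edge joins two copies. So, for $t\le n$, $\Phi(t)$ is the largest weight of a matching that covers all copies and has exactly $c+t$ edges. Covering the copies is enforced by adding a large constant to the weights of their edges. A maximum weight matching of prescribed cardinality can be found in polynomial time \cite{plesnik}.

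The symmetric difference of two matchings with $a-1$ and $a+1$ edges has a path component with one more edge from the second matching. Exchanging along this path gives two matchings with $a$ edges each and the same combined weight. Hence $\Phi$ is concave, and the second claim follows from Jensen's inequality.
\qed
\end{proof}

The proof uses no property of the lengths $\ell_i$ or the sets $N_i$. In particular, in an exclusive instance each long job can be given its own window, open to all UET jobs that agree with it. The lemma then decides whether all jobs can be on time, so the minimum makespan of an exclusive instance is computable in polynomial time. The hardness in Theorem~\ref{th:hard} comes entirely from selecting the long jobs.

\subsection{Approximation algorithm}

Fix an exclusive instance and a frame. Every window $i\ge1$ has length at least $1/\delta>1$. Its owner is therefore long, and $N_i$ contains only UET jobs. If window 0 is ignored, Lemma~\ref{lem:match} with $t=0$ gives an optimal filling. Assume therefore that $\ell_0\ge1/\delta$.

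Let $L$ be the set of long jobs in $N_0$, and let $U\subseteq N_0$ be the set of all UET jobs outside $H$. The linear program below has the following nonnegative variables:
\begin{itemize}
\item $x_j$ indicates that job $j\in L\cup U$ is selected;
\item $z_{gj}$ indicates that $j\in U$ is processed concurrently with $g\in L$, and is zero if these jobs conflict;
\item $y_e$ indicates that the pair $e$ of agreeing jobs from $U$ is processed concurrently;
\item $v_{ij}$ indicates that $j\in U$ is processed in window $i$ without overlapping another job outside $H$, and is zero if $j\notin N_i$.
\end{itemize}
Write $f_j=\sum_g z_{gj}$ and $s_j=\sum_{e\ni j}y_e$.
\begin{align}
\text{(LP1)}\quad&\text{maximise}\quad\sum_{j\in L\cup U}w_jx_j\notag\\
\text{s.t.}\quad& z_{gj}\le x_g\le1 &&\forall\ g\in L,\ j\in U\\
&\sum_j z_{gj}\le p_gx_g &&\forall\ g\in L\label{cap}\\
& f_j+s_j+\sum_{i\ge0}v_{ij}=x_j\le1 &&\forall\ j\in U\label{once}\\
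&\sum_gp_gx_g+\sum_ey_e+\sum_jv_{0j}\le\ell_0\label{time}\\
&\sum_jv_{ij}\le\ell_i &&\forall\ i\ge1\\
& y\text{ lies in the convex hull of matchings.}
\end{align}
Every filling gives a feasible solution of the same weight. The program can be solved in polynomial time by the ellipsoid method \cite{gls}. Given an optimal solution, the algorithm proceeds in two stages.

\emph{Stage 1.} Independently for each $g\in L$, open $g$ with probability $\alpha x_g$. If $g$ is open, draw a set $Q_g\subseteq U$ of at most $p_g$ jobs that contains each $j$ with probability $z_{gj}/x_g$. This is possible because these probabilities lie in $[0,1]$ and their sum is at most the integer $p_g$. A job is \emph{covered} if it belongs to some $Q_g$, and it is then attached to one such $g$. An open job $g$ together with its attached jobs is a \emph{star} of length $p_g$. Let $R$ be the set of uncovered jobs of $U$.

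\emph{Stage 2.} List the stars by nonincreasing weight per unit of length. For each prefix of this list that fits in window 0, including the empty prefix, place its stars there and apply Lemma~\ref{lem:match} to $R$, with $t$ equal to the time left in window 0. Return the best filling obtained.

\medskip
Let $u_j$ be the probability that $j\in R$, and let $u_e$ be the probability that both jobs of the pair $e$ are in $R$. These probabilities are positive because $\alpha<1$. The next lemma is the main step of the analysis. Stage 1 can break up most of the pairs used by $y$, and the lemma shows that a surplus in the number of covered jobs always compensates for this.

\begin{lemma}\label{lem:key}
$\displaystyle\ \sum_{j\in U}(1-u_j)+\sum_ey_e\min\{\alpha,u_e\}\ \ge\ \beta\Big(\sum_{j\in U}f_j+\sum_ey_e\Big).$
\end{lemma}
\begin{proof}
By the convexity of the exponential function,
\[
 u_j=\prod_g(1-\alpha z_{gj})\le e^{-\alpha f_j}\le1-\beta f_j .
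\]
So the surplus $1-u_j-\beta f_j$ of each job is nonnegative. For $f_j<1$, put
\[
 d_j=\frac{1-u_j-\beta f_j}{1-f_j}=\beta-\frac{u_j-u}{1-f_j}\ \ge0 .
\]
By (\ref{once}), $s_j\le1-f_j$. Hence the total surplus is at least the sum of $y_e(d_j+d_k)$ over the pairs $e=\{j,k\}$ with $y_e>0$. As $\alpha>\beta$, it suffices to prove for each such pair that
\begin{equation}\label{pair}
 d_j+d_k+u_e\ge\beta .
\end{equation}
If $u_j\le u$, then $d_j\ge\beta$ and (\ref{pair}) holds. The same applies to $k$, so assume that $u_j,u_k>u$.

Let $a_g=\alpha z_{gj}$ and $a'_g=\alpha z_{gk}$, and put $\psi_j=\frac12\sum_ga_g^2$ and $\psi_k=\frac12\sum_g(a'_g)^2$. Two products of numbers from $[0,1]$ differ by at most the sum of the absolute differences of their factors. Consequently,
\begin{align*}
 u_e\ge\prod_g\max\{0,1-a_g-a'_g\}&\ge u_ju_k-\sum_ga_ga'_g\\
 &\ge u(u_j+u_k)-u^2-\psi_j-\psi_k ,
\end{align*}
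where the last step uses $(u_j-u)(u_k-u)\ge0$. Thus (\ref{pair}) follows by adding the inequality
\begin{equation}\label{single}
 \frac{u_j-u}{1-f_j}+\psi_j\le\frac\beta2+uu_j-\frac{u^2}2
\end{equation}
to its counterpart for $k$.

To prove (\ref{single}), put $a=\sum_ga_g=\alpha f_j<\alpha$ and $\mu=(u_j+u)/2\ge u$. The inequality $-\ln(1-a_g)\ge a_g+a_g^2/2$ gives $\ln(u_j/u)\le\alpha-a-\psi_j$. The logarithmic mean does not exceed the arithmetic mean, that is, $u_j-u\le\mu\ln(u_j/u)$. Therefore
\begin{equation}\label{lhs}
 \frac{u_j-u}{1-f_j}+\psi_j\le\alpha\mu\Big(1-\frac{\psi_j}{\alpha-a}\Big)+\psi_j
 \le\alpha\mu+\psi_j\,\frac{\alpha\beta-a}{\alpha-a}.
\end{equation}
The last term is nonpositive if $a\ge\alpha\beta$. Otherwise $\alpha-a>\alpha u$, and since $\psi_j\le a^2/2$, this term is at most
\[
 \frac{a^2(\alpha\beta-a)}{2\alpha u}\le\frac{2(\alpha\beta)^3}{27\alpha u}<0.015 .
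\]
On the other hand, the right-hand side of (\ref{single}) minus $\alpha\mu$ increases with $u_j$, because $u>\alpha/2$. At $u_j=u$ it equals $\beta/2+u^2/2-\alpha u>0.019$. Together with (\ref{lhs}), this proves (\ref{single}).
\qed
\end{proof}

\begin{theorem}\label{th:excl}
For every fixed $\varepsilon>0$, there is a randomised polynomial-time algorithm with performance guarantee $1/\alpha+\varepsilon$ on exclusive two-machine instances.
\end{theorem}
\begin{proof}
Stage 2 will be compared with the following experiment, which continues Stage 1 and is used only in the analysis.

Draw a matching that contains each pair $e$ with probability $y_e$. If both jobs of a drawn pair $e$ are in $R$, keep this pair with probability $\min\{1,\alpha/u_e\}$. Overall, $e$ is kept with probability $y_e\min\{\alpha,u_e\}$. The probability $c_j$ that $j$ is covered or belongs to a kept pair is thus at most $\alpha(f_j+s_j)$. If neither event occurs, place $j$ alone in window 0 or in window $i\ge1$ with the respective probabilities
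\[
 \frac{\alpha(f_j+s_j+v_{0j})-c_j}{1-c_j}\qquad\text{and}\qquad\frac{\alpha v_{ij}}{1-c_j}.
\]
These numbers are nonnegative, and their sum over all windows is $(\alpha x_j-c_j)/(1-c_j)\le1$. In this way every job $j\in L\cup U$ is used with probability exactly $\alpha x_j$.

The load of window $i\ge1$ is the number of jobs placed in it. The load of window 0 is the total length of the stars, plus the number of kept pairs, plus the number of jobs placed there alone. Let $T_i$ be the conditional expectation of the load of window $i$ given the outcome of Stage 1. Let $W$ be the corresponding conditional expectation of the total weight of the used jobs. Then $\E W$ is $\alpha$ times the optimal value of LP1. The three conditions of Lemma~\ref{lem:over} are now verified in turn.

\emph{Expectations.} For $i\ge1$, $\E T_i=\alpha\sum_jv_{ij}\le\ell_i$. Put
\[
 P=\sum_gp_gx_g+\sum_j(f_j+s_j+v_{0j}),\qquad Z=\sum_jf_j+\sum_ey_e .
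\]
Then $P-Z\le\ell_0$ by (\ref{time}), and $P\ge2Z$ by (\ref{cap}). The expected total processing time of the jobs used in window 0 is $\alpha P$. The load is smaller than the total processing time by one unit for each covered job and each kept pair. By Lemma~\ref{lem:key} and $\beta=2\alpha-1$,
\[
 \E T_0\le\alpha P-\beta Z=(P-Z)-(1-\alpha)(P-2Z)\le\ell_0 .
\]

\emph{Variances.} The random choices of the experiment can be made in advance, independently of Stage 1. With these choices fixed, closing an open job $g$ uncovers at most $p_g$ jobs. Among the UET jobs, this affects the contributions to the loads of only these jobs and their partners in the drawn matching. Each such contribution lies in $[0,1]$, so every load changes by at most $3p_g$, and so does every $T_i$. By (\ref{es}), (\ref{time}) and (\ref{scale}),
\[
 \Var T_i\le9\sum_gx_gp_g^2\le9\delta\ell_0^2\le(6\varepsilon\ell_i/\nu)^2 .
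\]

\emph{Weight of the filling.} Fix the outcome of Stage 1, and let $\varphi=(1-\varepsilon)/\kappa$ with $\kappa$ as in Lemma~\ref{lem:over}. The kept pairs and the jobs placed alone form a random set of edges of $\Gamma(R)$, where $\{j,j'\}$ represents job $j$ alone in window 0. Let $\zeta$ be the conditional expectation of its incidence vector. If $\lambda$ is the total length of the stars and $\pi$ is the sum of $\zeta$ over the paid edges, then $\lambda+\pi=T_0$.

The vector $\zeta/\kappa$ satisfies the capacity constraints. It also satisfies the odd set constraints for sets without window nodes, because the random edges inside such a set always form a matching. A set $S$ containing a window node has $b(S)\ge1/\varepsilon$, so the sum of $\varphi\zeta$ inside $S$ is at most $(1-\varepsilon)b(S)/2\le(b(S)-1)/2$. Hence $\varphi\zeta\in\mathcal P$.

Take the shortest prefix of the list of stars whose length is at least $\varphi\lambda$. It carries at least the fraction $\varphi$ of the weight of the stars, and its length is at most $\varphi\lambda+\delta\ell_0$. Since $\varphi(\lambda+\pi)\le(1-\varepsilon)\ell_0$, this prefix fits in window 0 and leaves at least $\varphi\pi$ time units. By Lemma~\ref{lem:match}, Stage 2 finds a filling of weight at least $\varphi W$.

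Lemma~\ref{lem:over}, applied to the frame from Lemma~\ref{lem:frame}, now gives
\[
 \E F(\sigma^A)\ge\alpha(1-\varepsilon)(1-3\varepsilon)F^*-6\varepsilon F^*\ge(\alpha-10\varepsilon)F^* .
\]
The theorem follows by rescaling $\varepsilon$.
\qed
\end{proof}

\section{Scheduling jobs with arbitrary lengths and conflicts}\label{sec:gen}

When long jobs may agree, a schedule can contain long chains of partly overlapping jobs, and stars and pairs no longer describe it. This section replaces them by more general blocks. A frame is fixed as in Section~\ref{sec:frame}.

\subsection{Linear programming formulation}

In window 0, round all processing times up to multiples of $\tau=\delta\ell_0/n$. The rounded time of a job in $N_0$ is still at most $\delta\ell_0=n\tau$. A schedule that is feasible for the rounded times remains feasible for the original ones.

A \emph{block of window 0} is a feasible schedule, for the rounded times, of a subset of $N_0$ in $[0,K\delta\ell_0]$ with the following two properties. All starting times are multiples of $\tau$, and there are at most $K$ \emph{core} jobs such that the processing interval of every other job lies within that of a core job. A \emph{block of window $i\ge1$} is a single job of $N_i$, with its original processing time.

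Let $\mathcal B_i$ be the set of blocks of window $i$, with blocks of different windows regarded as distinct. The length $t(B)$ of a block is the total time during which at least one of its jobs is processed. Consider the program
\begin{align}
\text{(LP2)}\quad&\text{maximise}\quad\sum_Bw(B)\,x_B\notag\\
\text{s.t.}\quad&\sum_{B\ni j}x_B\le1&&\forall\ j\in N\setminus H\label{load}\\
&\sum_{B\in\mathcal B_i}t(B)\,x_B\le\ell_i&&\forall\ i\label{budget}\\
&x_B\ge0&&\forall\ B.
\end{align}

\begin{lemma}\label{lem:lp}
The optimal value of LP2 is at least $1-2\varepsilon$ times the weight of any filling. An optimal solution with polynomially many positive variables can be found in polynomial time.
\end{lemma}
\begin{proof}
Consider the schedule of $J_0$ in a filling. Preserve the order of every two non-overlapping jobs, and start each job as early as possible with the rounded times. The new schedule is feasible, its starting times are multiples of $\tau$, and its length is at most $\ell_0+n\tau=(1+\delta)\ell_0$.

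Choose one job for each processing interval that is maximal under inclusion. Number the chosen jobs $g_1,g_2,\ldots$ by starting time, so that their completion times also increase. The jobs $g_{s-1}$ and $g_{s+1}$ do not overlap, since otherwise $g_s$ would be processed simultaneously with both. Let group $s$ consist of $g_s$ and the jobs processed within its interval. These groups partition $J_0$.

Delete the groups in the residue class modulo $K$ of least total weight. This loses at most the fraction $\varepsilon$ of $w(J_0)$. The remaining runs of consecutive groups do not overlap one another, and each becomes a block when its idle time is removed. Give the value $1/(1+\delta)$ to these blocks and to the blocks formed by the jobs of $J_1,\dots,J_r$. This solution is feasible, which proves the first claim.

For the second claim, it suffices to separate the dual constraints in polynomial time \cite{gls}. The blocks of windows $i\ge1$ can be listed. For window 0, given the dual variables $\pi_j$ of (\ref{load}) and $\lambda_0$ of (\ref{budget}), one has to maximise $\sum_{j\in B}(w_j-\pi_j)-\lambda_0t(B)$ over $\mathcal B_0$.

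Enumerate the core jobs and their starting times. They determine $t(B)$, and their endpoints delimit at most $2K$ intervals in each of which exactly one core job is processed. Every other job must lie within one of these intervals and agree with its core job. In units of $\tau$, this is a knapsack problem with assignment restrictions and at most $2K$ knapsacks, each of integer capacity at most $n$. Dynamic programming over the residual capacities solves it in polynomial time.
\qed
\end{proof}

\subsection{Approximation algorithm}

Let $\gamma=\sqrt3-1$, so that $\gamma+\gamma^2/2=1$, and let $\theta=-\ln(1-\gamma)<3/2$. Take an optimal solution of LP2. For each job outside $H$, add a dummy block that contains only this job and belongs to no window, with the value that turns (\ref{load}) into an equality.

Each block $B$ with $x_B>0$ receives an independent clock $\xi_B$, exponentially distributed with rate $x_B$. Each job chooses the block with the smallest clock among those containing it. The job is assigned to this block if the clock is at most $\theta$, and is unassigned otherwise.

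The jobs assigned to a block of $\mathcal B_i$, if any, form a \emph{piece} of window $i$. They keep their positions from the block, and then the time in which none of them is processed is cut out. Let $T_i$ be the total length of the pieces of window $i$, let $W$ be the total weight of all pieces, and define $\kappa$ as in Lemma~\ref{lem:over}. In each window $i$, the algorithm lists the pieces by nonincreasing weight per unit of length. It schedules the shortest prefix whose length is at least $(1-\varepsilon)T_i/\kappa$.

\begin{theorem}\label{th:gen}
For every fixed $\varepsilon>0$, there is a randomised polynomial-time algorithm with performance guarantee $(1+\sqrt3)/2+\varepsilon$ on two-machine instances with arbitrary processing times and an arbitrary conflict graph.
\end{theorem}
\begin{proof}
A piece of window $i$ has length at most $K\delta\ell_i\le\varepsilon\ell_i$. So the chosen prefixes fit in their windows, and they form a filling of weight at least $(1-\varepsilon)W/\kappa$. It remains to check the other two conditions of Lemma~\ref{lem:over}.

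\emph{Expectations.} The rates of the blocks containing a given job sum to 1. Hence each job of $B$ is assigned to $B$ with probability $\int_0^\theta x_Be^{-t}\,dt=\gamma x_B$. It follows that $\E W$ is $\gamma$ times the optimal value of LP2.

The rates of the blocks containing at least one of two given jobs sum to at most 2. Hence any two jobs of $B$ are both assigned to $B$ with probability at least
\[
 \int_0^\theta x_Be^{-2t}\,dt=\Big(\gamma-\frac{\gamma^2}2\Big)x_B .
\]
The probability that at least one of them is assigned to $B$ is therefore at most $(\gamma+\gamma^2/2)x_B=x_B$. At most two jobs of $B$ are processed at any moment, so the expected length of its piece is at most $t(B)x_B$. By (\ref{budget}), $\E T_i\le\ell_i$.

\emph{Variances.} Fix a window $i$, and measure processing times as in this window. Call a job \emph{exposed} if it belongs to some block of $\mathcal B_i$ whose clock is at most $\theta$. For any block $B$, including the dummy blocks, let $Y_B$ be the total processing time of the exposed jobs assigned to $B$.

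Replacing $\xi_B$ by $\infty$ moves only the jobs assigned to $B$, and only exposed jobs can be in window $i$ before or after the replacement. Moving one job changes $T_i$ by at most its processing time. So the replacement changes $T_i$ by at most $Y_B$.

If $B\notin\mathcal B_0$, then $B$ has a single job and $Y_B\le\delta\ell_i$. If $B\in\mathcal B_0$, then $Y_B\le2K\delta\ell_0$. In both cases, (\ref{scale}) gives $Y_B\le4\varepsilon^2\ell_i/\nu^3$. Furthermore, $\sum_BY_B$ is at most the total processing time of the exposed jobs. Since $\Pr(\xi_B\le\theta)\le\theta x_B$,
\[
 \E\sum_BY_B\le\sum_{B\in\mathcal B_i}\theta x_B\cdot2t(B)\le3\ell_i .
\]
By (\ref{es}), $\Var T_i\le\E\sum_BY_B^2\le12\varepsilon^2\ell_i^2/\nu^3\le(6\varepsilon\ell_i/\nu)^2$.

Lemmas \ref{lem:frame}, \ref{lem:over} and \ref{lem:lp} now give
\[
 \E F(\sigma^A)\ge\gamma(1-\varepsilon)(1-2\varepsilon)(1-3\varepsilon)F^*-6\varepsilon F^*\ge(\gamma-12\varepsilon)F^* .
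\]
Since $1/\gamma=(1+\sqrt3)/2$, the theorem follows by rescaling $\varepsilon$.
\qed
\end{proof}

\section{Conclusions}

Adding mutually conflicting long jobs to the two-machine UET problem of \cite{zbp} leaves the makespan tractable but makes the total weight of on-time jobs hard to approximate. Unless $\mathrm{NP}=\mathrm{RP}$, the infimum of the guarantees achievable on these instances in randomised polynomial time is exactly $1/\alpha=1.302\ldots$

For arbitrary two-machine instances, the corresponding infimum lies between $1.302\ldots$ and $1.366\ldots$, and its exact value is not determined here. Reaching $1/\alpha$ by the present approach would require a counterpart of Lemma~\ref{lem:key} for chains of overlapping long jobs. Two further directions are the exact threshold for a fixed pair of processing times and faster algorithms, since the degree of the polynomial bound on the running time grows very rapidly as $\varepsilon$ decreases.

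\end{document}
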